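\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Quadratic and Cubic Cut Bounds for Chore Division with Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Cut Bounds for Chore Division with Externalities}
\institute{}
\maketitle

\begin{abstract}
In chore division with externalities, an agent's disutility depends on who receives each part of the chore. We ask how many cuts a fair allocation of the whole chore among $n\ge 3$ agents needs in the worst case. Earlier bounds left the answer between $n$ and $(n-1)n^2$, both for swap stability and for proportionality combined with swap envy-freeness. We determine both orders of growth. Swap stability needs between $\frac12(n-1)n^2-1$ and $(n-1)^3$ cuts, and proportionality with swap envy-freeness needs between $n^2-1$ and $2n^2-1$. For three agents both answers are exactly eight. We also study efficiency for piecewise linear disutilities with rational data. For any number of agents, we compute an exactly fair allocation whose total disutility is within $\epsilon$ of the best fair one, in time polynomial in the input size and $\log(1/\epsilon)$.

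\keywords{Chore Division \and Externalities \and Number of Cuts}
\end{abstract}

\section{Introduction}
Chore division asks how $n$ agents should share a divisible burden, such as a period of duty, when they disagree about which parts are the most unpleasant. The chore is modelled as an interval. Every cut is a handover between two agents, so divisions with few cuts are preferable. If agents care only about their own pieces, $n-1$ cuts suffice for envy-freeness \cite{su}.

Often an agent also cares about who does the rest of the work. A shift covered by a careless colleague may cost her more than the same shift covered by a careful one. Under such \emph{externalities}, envy is expressed through exchanges. An allocation is \emph{swap envy-free} if no agent gains by exchanging pieces with someone else \cite{velez}. It is \emph{swap stable} if no agent gains from an exchange between any two agents \cite{bpz}. Such allocations always exist. This paper is about how fragmented they must be, and how to find efficient ones.

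\subsection{Previous Work: Externalities in Cake and Chore Division}
Br\^anzei, Procaccia and Zhang \cite{bpz} introduced the model for cakes and showed that $(n-1)n^2$ cuts suffice for swap stability. Sanpui \cite{sanpui} developed the model for chores. He records the same upper bound for continuous disutilities (his Theorem 3), and gives a lower bound of $n$ cuts for allocations that are proportional and swap envy-free (his Theorem 2). To our knowledge, neither bound has been improved. For disutilities that are constant or linear on each of $m$ subintervals, he gives swap stable allocations with $mn-1$ and $2(n-1)m$ cuts, respectively (his Theorems 4 and 5).

Sanpui also minimizes total disutility under fairness constraints. A linear program solves the piecewise constant case (his Theorem 7). For Lipschitz disutilities, he obtains approximate fairness and approximate optimality in time polynomial in $1/\epsilon$ (his Theorems 8--10).

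\subsection{Related Works}
Without externalities, the number of cuts has been studied for consensus division \cite{hobby,alon,sw}, unequal entitlements \cite{crew}, families \cite{families} and pieces of equal length \cite{kawase}.

For indivisible items with externalities, Connor et al.\ \cite{connor} show that the best possible guarantee is envy-freeness up to $\Theta(\sqrt n)$ items. They express envy through differences of valuations, and their lower bound uses envy constraints to force approximately equal shares of $\Theta(n)$ measures. The swap envy-free case of our Proposition 1 is a divisible counterpart of that idea.

Cohler et al.\ \cite{cohler} compute optimal envy-free allocations of a cake without externalities. For piecewise linear valuations they note that optimal cuts can be irrational, and they give an algorithm for two agents whose running time is polynomial in $\log(1/\epsilon)$.

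\subsection{Our Results}
Let $n\ge3$, and require the whole chore to be allocated. We prove the following bounds on the worst-case number of cuts.

\begin{center}
\begin{tabular}{l|c|c}
Fairness notion & Lower bound & Upper bound\\ \hline
Swap envy-free & $n^2-n-1$ & $2n^2-2n-1$\\
Proportional and swap envy-free & $n^2-1$ & $2n^2-1$\\
Swap stable & $\frac12(n-1)n^2-1$ & $(n-1)^3$
\end{tabular}
\end{center}

The main contribution is the column of lower bounds (Theorem 1). It shows that the cubic bound of \cite{bpz,sanpui} has the right order for swap stability. The upper bounds adapt classical splitting arguments, and show that each lower bound is tight within a factor of $2+o(1)$.

Section 3 writes the fairness notions in a common linear form and shows that they can force consensus. Section 4 contains the bounds above. It also gives exact values for piecewise constant and piecewise linear disutilities with few subintervals. Section 5 extends the optimization result of \cite{sanpui} to rational piecewise linear disutilities, with exact fairness and a running time polynomial in $\log(1/\epsilon)$. All proofs are in the appendix.

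\section{Preliminaries}
The chore is $[0,1]$, and the agents are $N=\{1,\dots,n\}$ with $n\ge3$. (For two agents one cut suffices \cite{sanpui}.) Agent $i$ has integrable disutility functions $v_{i,j}:[0,1]\to\R_{\ge0}$ for $j\in N$. She suffers $V_{i,j}(X)=\int_Xv_{i,j}$ when agent $j$ receives $X$. As in \cite{sanpui}, we assume $\sum_jV_{i,j}([0,1])=1$. We write $v_i=(v_{i,1},\dots,v_{i,n})^\top$, and $|X|$ for the length of $X$.

An \emph{allocation} $A=(A_1,\dots,A_n)$ is a partition of the whole chore into finite unions of intervals. Pieces may be empty, and endpoints are ignored. A \emph{cut} is a point of $(0,1)$ at which the owner changes. The disutility of agent $i$ is $V_i(A)=\sum_jV_{i,j}(A_j)$.

An allocation with at most $k$ cuts is described by $k+1$ owners and points $0\le t_1\le\dots\le t_k\le1$. These descriptions form finitely many compact simplices, on which all integrals over the pieces are continuous.

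\subsection{Fairness notions}
The gain of agent $i$ when agents $j$ and $k$ exchange pieces is
\[
G_{i,jk}(A)=V_{i,j}(A_j)+V_{i,k}(A_k)-V_{i,j}(A_k)-V_{i,k}(A_j).
\]

\noindent\textbf{Definition 1 (Fairness).} An allocation is \emph{proportional} if $V_i(A)\le1/n$ for all $i$. It is \emph{swap envy-free} (EF) if $G_{i,ij}(A)\le0$ for all $i,j$. It is \emph{swap stable} (SS) if $G_{i,jk}(A)\le0$ for all $i,j,k$. It is PEF if it is both proportional and swap envy-free.

\smallskip
Since $\sum_{j<k}G_{i,jk}(A)=nV_i(A)-1$, swap stability implies PEF, as shown in \cite{sanpui}. Throughout, $F$ is one of EF, PEF and SS. We write $d=d_F$ for the number of inequalities that define $F$:
\[
d_{\rm EF}=n(n-1),\qquad d_{\rm PEF}=n^2,\qquad d_{\rm SS}=\tfrac12(n-1)n^2 .
\]

\noindent\textbf{Definition 2 (Cut number).} $\kappa_F(n)$ is the least $k$ such that every instance with $n$ agents has an $F$-allocation with at most $k$ cuts.

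\subsection{Social welfare}
\textbf{Definition 3 (Efficiency).} The total disutility of $A$ is $e(A)=\sum_iV_i(A)$. We let $\mathrm{OPT}_F$ be the infimum of $e$ over all measurable partitions that satisfy $F$.

\smallskip
With $c_j=\sum_iv_{i,j}$, we have $e(A)=\sum_j\int_{A_j}c_j$ and $\sum_j\int_0^1c_j=n$.

\section{Relationship Between Fairness and Consensus}
Let $\ev_1,\dots,\ev_n$ be the standard basis of $\R^n$ and let $\one$ be their sum. Put $W=\one^\perp$, and let $\Pi$ be the orthogonal projection onto $W$. With $E_{jk}=(\ev_j-\ev_k)(\ev_j-\ev_k)^\top$ we have $\sum_{j<k}E_{jk}=n\Pi$. We give agent $i$ the following set of symmetric matrices:
\[
\mathcal T_i=\begin{cases}
\{E_{ij}:j\ne i\}&\text{for EF},\\
\{E_{ij}:j\ne i\}\cup\{\Pi\}&\text{for PEF},\\
\{E_{jk}:j<k\}&\text{for SS}.
\end{cases}
\]
The pairs $(i,T)$ with $T\in\mathcal T_i$ index the coordinates of $\R^d$. Define $f_j:[0,1]\to\R^d$ and $g(A)\in\R^d$ by
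\begin{equation}\label{eq:g}
f_j(x)_{i,T}=\ev_j^\top T\,v_i(x),\qquad g(A)=\sum_{j\in N}\int_{A_j}f_j .
\end{equation}

\noindent\textbf{Lemma 1.} \textit{An allocation satisfies $F$ if and only if $g(A)\le0$ coordinatewise. Moreover, $\sum_jf_j=0$, and each $\mathcal T_i$ is linearly independent.}

\smallskip
When building instances, we may ignore signs and normalization. A \emph{profile} is a tuple $p=(p_1,\dots,p_n)$ of bounded measurable maps $p_i:[0,1]\to\R^n$.

\smallskip
\noindent\textbf{Lemma 2.} \textit{For a profile $p$ and small $\delta>0$, the functions $v_i=\frac1n\one+\delta\Pi p_i$ form an instance with positive disutilities. In this instance, $g(A)$ is $\delta$ times the vector obtained from \eqref{eq:g} with $p$ in place of $v$. Also, $V_i(A)-\delta\sum_j\int_{A_j}p_{i,j}$ does not depend on $A$.}

\smallskip
A partition is a \emph{consensus division} for $q_1,\dots,q_s$ if each $q_r$ has the same integral over all its parts. Consensus for all the $v_{i,j}$ implies swap stability. Conversely, fairness can force consensus on many functions. Put
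\[
s_{\rm EF}=s_{\rm PEF}=2\left\lfloor\tfrac{n-1}2\right\rfloor,\qquad s_{\rm SS}=n\left\lfloor\tfrac{n-1}2\right\rfloor .
\]

\noindent\textbf{Proposition 1.} \textit{Let $q_1,\dots,q_s$ be bounded measurable functions, where $s\le s_F$. There is an instance in which every $F$-allocation is a consensus division for $q_1,\dots,q_s$. Its disutility functions are linear combinations of $1,q_1,\dots,q_s$.}

\section{Existence of Fair Allocations}
Our main theorem says that all but one of the fairness inequalities can cost a cut each.

\smallskip
\noindent\textbf{Theorem 1.} \textit{For every $n\ge3$ and $F\in\{\mathrm{EF},\mathrm{PEF},\mathrm{SS}\}$, we have $\kappa_F(n)\ge d_F-1$. The bound already holds for positive piecewise constant disutilities with rational data, and also for positive continuous disutilities.}

\smallskip
The proof uses instances in which a positive combination of the $d$ inequalities vanishes identically, so that every inequality must be tight. We choose the combination so that it is the only linear dependence among the resulting equations. For almost every instance in a suitable open set, $d-2$ cuts then have too few degrees of freedom. Genericity arguments have been used before for necklace splitting \cite{aglm}.

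For the upper bounds we need Alon's theorem \cite{alon} for functions of arbitrary sign. The case $k=2$ is due to Hobby and Rice \cite{hobby}.

\smallskip
\noindent\textbf{Lemma 3.} \textit{Any $s$ integrable real functions on an interval have a consensus division into $k$ parts with at most $s(k-1)$ cuts.}

\smallskip
As in the division of a cake among families \cite{families}, one agent can be left out of the consensus and allowed to choose instead. This gives more than swap stability. Call $A$ \emph{permutation stable} if $V_i(A)\le\sum_jV_{i,j}(A_{\pi(j)})$ for every agent $i$ and every permutation $\pi$ of $N$.

\smallskip
\noindent\textbf{Theorem 2.} \textit{Every instance has a permutation stable, and hence swap stable, allocation with at most $(n-1)^3$ cuts. For permutation stability this number cannot be lowered.}

\smallskip
The weaker notions need far fewer cuts. The next bound uses the device of Stromquist and Woodall \cite{sw}: halve, keep the half with fewer cuts, and pass to a limit. We claim no novelty for this method, and use it only to show how tight Theorem 1 is.

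\smallskip
\noindent\textbf{Theorem 3.} \textit{We have $\kappa_{\rm EF}(n)\le2n^2-2n-1$ and $\kappa_{\rm PEF}(n)\le2n^2-1$.}

\smallskip
Since swap stability implies PEF, Theorems 1--3 give the following.

\smallskip
\noindent\textbf{Corollary 1.} \textit{$\kappa_{\rm EF}(n)$ and $\kappa_{\rm PEF}(n)$ are $\Theta(n^2)$, and $\kappa_{\rm SS}(n)$ is $\Theta(n^3)$. Furthermore, $\kappa_{\rm PEF}(3)=\kappa_{\rm SS}(3)=8$.}

\subsection*{Piecewise Constant Disutilities}
Let $\mathcal J$ be a partition of $[0,1]$ into $m$ subintervals, and suppose that every $v_{i,j}$ is constant on each of them. Write $\kappa_F(n,m)$ for the cut number restricted to such instances.

\smallskip
\noindent\textbf{Theorem 4.} \textit{For $n\ge3$ and $m\ge1$,
\[
(n-1)\min\{m,s_F\}\ \le\ \kappa_F(n,m)\ \le\ \min\{(n-1)m,\ m+d_F-1\}.
\]
Moreover, some $F$-allocation of total disutility $\mathrm{OPT}_F$ has at most $m+d_F-1$ cuts.}

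\smallskip
Thus the worst case is exactly $(n-1)m$ when $m\le s_F$. It is $(1+o(1))d_F$ when $n\to\infty$ with $s_F\le m=o(d_F)$. The instances behind this lower bound are explicit.

\subsection*{Piecewise Linear Disutilities}
Now suppose that every $v_{i,j}$ is affine on each subinterval of $\mathcal J$. We use a weighted form of the sandwich allocation of \cite{chen,sanpui}.

\smallskip
\noindent\textbf{Definition 4 (Weighted sandwich).} Let $I=[a,b]$ and $\ell=(b-a)/2$. Let $x_1,\dots,x_n\ge0$ sum to $1$, and put $\sigma_j=x_1+\dots+x_j$ and $\sigma_0=0$. The \emph{sandwich with weights $x$} gives agent $j$ the set
\[
[a+\sigma_{j-1}\ell,\ a+\sigma_j\ell]\ \cup\ [b-\sigma_j\ell,\ b-\sigma_{j-1}\ell].
\]

This set has length $x_j|I|$ and is symmetric about the midpoint of $I$. It therefore carries the fraction $x_j$ of the integral of every affine function on $I$. The next theorem shows that the cut count of \cite[Theorem 5]{sanpui} is optimal for small $m$.

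\smallskip
\noindent\textbf{Theorem 5.} \textit{If $n\ge3$ and $2m\le s_F$, then the worst-case number of cuts for $F$, over instances that are piecewise linear on $m$ subintervals, is exactly $2(n-1)m$.}

\section{Optimal Allocation}
No finite query protocol achieves exact fairness in this model \cite{bpz,sanpui}, so we work with explicit input. In this section the disutilities are piecewise linear on $\mathcal J$. All breakpoints, slopes and intercepts are rational numbers written in binary.

A \emph{grid} $\mathcal G$ is a finite partition into intervals that refines $\mathcal J$. Write $c_j(I)=\int_Ic_j$ and $f_j(I)=\int_If_j$. Following \cite{cohler,sanpui}, we consider the program
\begin{equation}\label{eq:lp}
\begin{aligned}
\min\ \ &\sum_{I\in\mathcal G}\sum_{j\in N}x_{j,I}\,c_j(I)\\
\text{s.t.}\ \ &\sum_{I\in\mathcal G}\sum_{j\in N}x_{j,I}\,f_j(I)\le0,\qquad
\sum_{j\in N}x_{j,I}=1\ \ (I\in\mathcal G),\qquad x\ge0 .
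\end{aligned}
\end{equation}
It is feasible, because $x_{j,I}=1/n$ satisfies the constraints by Lemma 1. Weighted sandwiches turn any feasible solution into an exactly fair allocation with the same objective value.

What remains is to find a small grid on which \eqref{eq:lp} is nearly optimal. We generate one by running the ellipsoid method on the dual side, a standard technique in optimization \cite{gls}. Define
\[
h_{\mathcal G}(\lambda)=\sum_{I\in\mathcal G}\min_j\big(c_j(I)+\lambda\cdot f_j(I)\big),\qquad\lambda\in\R^d_{\ge0}.
\]
By linear programming duality, $h_{\mathcal G}$ attains its maximum, and this maximum is the value of \eqref{eq:lp}. The fairness constraints need not have a strictly feasible solution, so a bound on the multipliers requires an argument. Let $\mathcal G_0$ be the grid obtained by halving every interval of $\mathcal J$.

\smallskip
\noindent\textbf{Lemma 4.} \textit{One can compute in polynomial time an integer $R\ge1$ such that, for every grid $\mathcal G$ refining $\mathcal G_0$, the function $h_{\mathcal G}$ has a maximizer in $[0,R]^d$.}

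\smallskip
For $y\in\R^d_{\ge0}$, let $A^y$ give each point $x$ to the first agent $j$ that minimizes $c_j(x)+y\cdot f_j(x)$.

\smallskip
\noindent\textbf{Theorem 6.} \textit{Let $F\in\{\mathrm{EF},\mathrm{PEF},\mathrm{SS}\}$, let the disutilities be piecewise linear with rational data, and let $0<\epsilon<1$. Algorithm 1 returns an allocation $A$ with rational cuts that satisfies $F$ exactly and has $e(A)\le\mathrm{OPT}_F+\epsilon$. It runs in time polynomial in $n$, the input size and $\log(1/\epsilon)$.}

\begin{algorithm}
\caption{}
\begin{algorithmic}[1]
\State Round $\epsilon$ down to a power of $1/2$. Compute $R$, and set $\mathcal G=\mathcal G_0$.
\State Run the ellipsoid method on $[0,R]^d$ with volume threshold $(\epsilon/d)^d$. At a query point $y$ outside the box, separate by a violated face of the box. At a query point $y$ inside the box, compute $A^y$. If $g(A^y)=0$, return $A^y$. Otherwise add the cuts of $A^y$ to $\mathcal G$, and keep the half-space $\{\lambda:g(A^y)\cdot(\lambda-y)\ge0\}$.
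\State Solve \eqref{eq:lp} on $\mathcal G$.
\State Divide each $I\in\mathcal G$ by the sandwich with weights $(x_{j,I})_{j\in N}$, and return the result.
\end{algorithmic}
\end{algorithm}

\section*{Appendix}
The proofs follow the order of the statements.

\section*{Relationship Between Fairness and Consensus}
\textbf{Proof of Lemma 1.} Since $E_{jk}v_i=(v_{i,j}-v_{i,k})(\ev_j-\ev_k)$, we have $g(A)_{i,E_{jk}}=G_{i,jk}(A)$. Since $\ev_j^\top\Pi v_i=v_{i,j}-\frac1n\sum_kv_{i,k}$ and the whole chore is allocated, we have $g(A)_{i,\Pi}=V_i(A)-\frac1n$. This proves the equivalence. The identity $\sum_jf_j=0$ follows from $\one^\top T=0$.

Among the matrices $E_{ab}$ with $a<b$, only $E_{jk}$ has a nonzero $(j,k)$ entry, so they are independent. As $n\ge3$, the expansion $\Pi=\frac1n\sum_{j<k}E_{jk}$ involves a pair that avoids $i$. Hence $\Pi$ is not in the span of $\{E_{ij}:j\ne i\}$. \qed

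\medskip
\noindent\textbf{Proof of Lemma 2.} The coordinates of $v_i(x)$ sum to $1$. They are positive for small $\delta$ because $p$ is bounded. Every $T\in\mathcal T_i$ satisfies $T\one=0$ and $T\Pi=T$, so $Tv_i=\delta Tp_i$. Finally, the function $v_{i,j}-\delta p_{i,j}$ does not depend on $j$, which gives the last claim. \qed

\smallskip
From now on, whenever an instance is given by a profile, we compute $g$ and $G_{i,jk}$ from the profile.

\medskip
\noindent\textbf{Proof of Proposition 1.} By adding zero functions, assume $s=s_F$. Write $Q_r(X)=\int_Xq_r$. We construct a profile and apply Lemma 2.

\emph{EF and PEF.} By Walecki's construction \cite{walecki}, the complete graph on $N$ contains $\lfloor(n-1)/2\rfloor$ edge-disjoint Hamiltonian cycles. Orienting each of them in both directions gives $s$ arc-disjoint directed Hamiltonian cycles. Put $p_{i,j}=-q_r$ if $(i,j)$ is an arc of the $r$th cycle. All other entries, including $p_{i,i}$, are zero. For such an arc, swap envy-freeness says $Q_r(A_i)\le Q_r(A_j)$. Going around the cycle shows that all the $Q_r(A_j)$ are equal.

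\emph{SS.} Form $\lfloor(n-1)/2\rfloor$ disjoint pairs among agents $1,\dots,n-1$, and assign $n$ of the functions to each pair. Consider one pair, and call its functions $q_1,\dots,q_n$. Its two agents receive the maps
\[
(q_1,\dots,q_{n-1},0)^\top\qquad\text{and}\qquad(q_2,\dots,q_n,0)^\top .
\]
An unpaired agent $i<n$ receives $p_i=0$, and $p_n=-\sum_{i<n}p_i$. Then $\sum_iG_{i,jk}(A)=0$ for all $j,k$. So in a swap stable allocation every $G_{i,jk}(A)$ is zero.

For our pair, put $x_{r,k}=Q_r(A_k)-Q_r(A_n)$ for $1\le r\le n$ and $1\le k\le n-1$. For the first agent, the exchange of $j$ and $n$ gives $x_{j,j}=0$. The exchange of $j,k<n$ gives $x_{j,j}+x_{k,k}=x_{j,k}+x_{k,j}$. The second agent gives the same equations with the first index raised by one. Hence
\begin{equation}\label{eq:skew}
x_{j,k}=-x_{k,j},\qquad x_{j+1,k}=-x_{k+1,j}\qquad(1\le j,k\le n-1).
\end{equation}
We show that $x_{r,k}=0$ by induction on the odd number $|2(r-k)-1|$. If it equals $1$, then $r\in\{k,k+1\}$, and \eqref{eq:skew} with $j=k$ applies. If $r<k$, then $x_{r,k}=-x_{k,r}$. If $r>k+1$, then $x_{r,k}=-x_{k+1,r-1}$. In both cases the induction parameter drops by $2$. Thus $Q_r(A_k)=Q_r(A_n)$ for all $r$ and $k$. \qed

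\section*{Existence of Fair Allocations}
\textbf{Proof of Theorem 1.}

\emph{Step 1: making every inequality tight.} Put $u_i=\Pi\ev_i$. These vectors span $W$ and satisfy
\[
\sum_iu_i=0,\qquad\sum_iu_iu_i^\top=\Pi,\qquad u_i^\top u_k=-\tfrac1n\quad(i\ne k).
\]
It follows that
\[
\sum_{j\ne i}E_{ij}=\sum_j(u_i-u_j)(u_i-u_j)^\top=n\,u_iu_i^\top+\Pi .
\]
Let $\beta=1$ for EF and $\beta=2$ for PEF and SS, and define
\[
L_i=n\,u_iu_i^\top+\beta\,\Pi .
\]
Then $L_i=\sum_{T\in\mathcal T_i}w_{i,T}T$ with all $w_{i,T}>0$. Indeed, the weights are $1$ for EF and PEF, and are $1+\frac1n$ or $\frac1n$ for SS. Each $L_i$ is symmetric and maps $W$ bijectively onto $W$. Consider the subspace
\[
P=\Big\{(z_1,\dots,z_n)\in W^n:\ \sum_iL_iz_i=0\Big\}.
\]
If a profile takes its values in $P$, then $w\cdot f_j(x)=\ev_j^\top\sum_iL_ip_i(x)=0$ for all $j$ and $x$. So $w\cdot g(A)=0$ for every allocation. Since all weights are positive, every $F$-allocation has $g(A)=0$.

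\smallskip
\emph{Step 2: there is no other dependence.} Define a linear map $\Lambda:P^n\to\R^d$ by
\[
\Lambda(z^1,\dots,z^n)_{i,T}=\sum_j\ev_j^\top T z^j_i .
\]
Its image lies in $w^\perp$, by the computation above. We claim that the image is all of $w^\perp$.

Let $\alpha\in\R^d$ be orthogonal to the image, and put $S_i=\sum_{T\in\mathcal T_i}\alpha_{i,T}T$. Each $S_i$ is symmetric and has its columns in $W$. Fix $j$ and let only $z^j$ be nonzero. This shows that $(S_1\ev_j,\dots,S_n\ev_j)\in W^n$ is orthogonal to $P$.

Now $P$ is the kernel of the map $z\mapsto\sum_iL_iz_i$ from $W^n$ to $W$. Its orthogonal complement in $W^n$ is the image of the adjoint map $y\mapsto(L_1y,\dots,L_ny)$. So there is $y_j\in W$ with $S_i\ev_j=L_iy_j$ for all $i$. The matrix $Y$ with columns $y_1,\dots,y_n$ satisfies
\[
\Pi Y=Y,\qquad S_i=L_iY\quad(i\in N).
\]
Summing over $i$ gives $\sum_iS_i=n(1+\beta)Y$. Hence $Y$ is symmetric and $Y\Pi=Y$. The symmetry of $S_i$ now gives $L_iY=YL_i$, so $Y$ commutes with $u_iu_i^\top$. Therefore each $u_i$ is an eigenvector of $Y$.

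No two of the $u_i$ are orthogonal and $Y$ is symmetric, so they all have the same eigenvalue $\gamma$. Thus $Y=\gamma\Pi$ and $S_i=\gamma L_i$. By the independence of $\mathcal T_i$ we get $\alpha=\gamma w$, which proves the claim.

\smallskip
\emph{Step 3: every agent owns a whole cell.} Divide $[0,1]$ into $m=4nd$ equal cells. Identify $P^m$ with the profiles that are constant on each cell and have values in $P$. Let $\Omega\subseteq P^m$ be the open set on which
\[
1<p_{1,1}-p_{1,j}<2\qquad\text{on every cell, for every }j\ne1.
\]
It is nonempty: take $p_1=\frac32u_1$, take $p_2\in W$ with $L_2p_2=-L_1p_1$, and let the other $p_i$ be zero.

Let $p\in\Omega$, and let $A$ be an $F$-allocation with at most $d-2$ cuts. For all three notions $E_{1j}\in\mathcal T_1$, so Step 1 gives
\[
\int_{A_1}(p_{1,1}-p_{1,j})=\int_{A_j}(p_{1,1}-p_{1,j})\qquad(j\ne1).
\]
Hence $\frac12|A_1|\le|A_j|\le2|A_1|$. The lengths sum to $1$, so $|A_1|\ge\frac1{2n}$, and every $|A_j|\ge\frac1{4n}$. The cells with a cut in their interior have total length at most $(d-2)/m<\frac1{4n}$. So every agent $j$ owns a whole cell $C_j$.

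\smallskip
\emph{Step 4: counting dimensions.} Fix distinct cells $C_1,\dots,C_n$ and a sequence of $d-1$ owners. For $t$ in the simplex
\[
\Delta=\{0\le t_1\le\dots\le t_{d-2}\le1\},
\]
let $A(t)$ be the allocation with these owners and dividing points. Write $p=(p',p'')$, where $p'\in P^n$ lists the values on $C_1,\dots,C_n$, and $p''$ lists the values on the other cells. Let $\Psi(p'',t)$ be the contribution of the other cells to $g(A(t))$. By Step 1 it lies in $w^\perp$. If $C_j\subseteq A_j(t)$ for all $j$, then
\[
g(A(t))=\tfrac1m\Lambda p'+\Psi(p'',t).
\]
Define
\[
Z=\{(p',p'')\in P^m:\ \Lambda p'=-m\Psi(p'',t)\text{ for some }t\in\Delta\}.
\]
This set is closed, because $\Psi$ is continuous and $\Delta$ is compact.

For fixed $p''$, the map $t\mapsto-m\Psi(p'',t)$ is Lipschitz. Its domain has dimension $d-2$, so its image has measure zero in the $(d-1)$-dimensional space $w^\perp$. By Step 2, $\Lambda$ is a linear surjection onto $w^\perp$, so the preimage of that image has measure zero in $P^n$. By Fubini's theorem, $Z$ has measure zero in $P^m$.

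There are finitely many choices of cells and owners, and thus finitely many sets $Z$. By Steps 1 and 3, they cover every $p\in\Omega$ that has an $F$-allocation with at most $d-2$ cuts. Removing them from $\Omega$ leaves a nonempty open set. It contains a rational profile, since $P$ is defined by rational equations. Lemma 2, with rational $\delta$, gives the required piecewise constant instance.

\smallskip
\emph{Step 5: continuous disutilities.} For this profile, the largest coordinate of $g(A)$ is positive whenever $A$ has at most $d-2$ cuts. By compactness it is at least some fixed $\eta>0$. A continuous profile that is close enough in $L^1$ changes every coordinate of every $g(A)$ by less than $\eta$. Apply Lemma 2 to that profile. \qed

\medskip
\noindent\textbf{Proof of Lemma 3.} We recall the standard proof \cite{alon,matousek}, to make clear that it does not use positivity. It relies on Dold's theorem \cite{matousek}: for $k\ge2$, there is no $\mathbb Z_k$-equivariant continuous map from an $(L-1)$-connected $\mathbb Z_k$-space to a free $\mathbb Z_k$-complex of dimension at most $L-1$.

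Scale the interval to $[0,1]$, and let $q:[0,1]\to\R^s$ collect the functions. First let $k$ be prime, and put $L=s(k-1)$. A point of the join of $L+1$ copies of $\mathbb Z_k$ specifies the lengths and labels of $L+1$ consecutive intervals. It thus specifies a partition $(X_1,\dots,X_k)$ with at most $L$ cuts. The join is $(L-1)$-connected. Send the point to
\[
\Big(\int_{X_j}q-\frac1k\int_0^1q\Big)_{j=1}^k .
\]
This is a continuous map to the $L$-dimensional space of $k$-tuples of vectors in $\R^s$ with sum zero. It commutes with cyclic shifts. These act freely on the unit sphere of that space, because $k$ is prime. If the map had no zero, normalizing it would contradict Dold's theorem. A zero is a consensus division.

If $k=ab$ with $a,b\ge2$, use induction. Divide into $a$ parts, concatenate the intervals of each part, and divide each result into $b$ parts. This takes at most $s(a-1)+as(b-1)=s(k-1)$ cuts. \qed

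\medskip
\noindent\textbf{Proof of Theorem 2.} Apply Lemma 3 with $k=n$ to the $(n-1)^2$ functions $v_{i,j}-v_{i,n}$ with $i,j<n$. We obtain parts $X_1,\dots,X_n$ using at most $(n-1)^3$ cuts. For $i<n$, the quantity
\[
\sum_jV_{i,j}(X_{\pi(j)})=V_{i,n}([0,1])+\sum_{j<n}(V_{i,j}-V_{i,n})(X_{\pi(j)})
\]
does not depend on the permutation $\pi$. Assign the parts by a permutation that minimizes the disutility of agent $n$. The result is permutation stable.

For the lower bound, divide the chore into $(n-1)^2$ equal intervals $I_{i,j}$ with $i,j<n$. For $i,j<n$, let $p_{i,j}$ be the indicator of $I_{i,j}$, and let $p_{i,n}=0$. Put $p_n=-\sum_{i<n}p_i$. Let $A$ be permutation stable, and set $\phi_i(\pi)=\sum_j\int_{A_{\pi(j)}}p_{i,j}$. By Lemma 2, the identity minimizes every $\phi_i$. Since $\sum_i\phi_i=0$, every $\phi_i$ is constant.

Given $i,j<n$ and $k\ne l$, take $\pi$ with $\pi(j)=k$ and $\pi(n)=l$. Exchanging these two values changes $\phi_i$ by $|I_{i,j}\cap A_l|-|I_{i,j}\cap A_k|$, so this difference is zero. Thus all $n$ agents share each $I_{i,j}$ equally. Each of these intervals therefore has at least $n-1$ cuts in its interior. \qed

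\medskip
\noindent\textbf{Proof of Theorem 3.} Let $F$ be EF or PEF. We find an allocation with $g(A)=0$ and at most $2d-1$ cuts. Call a list of allocations \emph{short} if its members have at most $2d-1$ cuts in total. The \emph{mean} of a list is the average of $g$ over its members.

We claim that a short list $B^1,\dots,B^k,C^1,\dots,C^k$ can be replaced by a short list of length $k$ with the same mean. Let $B^r(x)$ and $C^r(x)$ denote the owners of $x$. Define $q:[0,k]\to\R^d$ by
\[
q(r-1+x)=f_{B^r(x)}(x)-f_{C^r(x)}(x)\qquad(1\le r\le k,\ 0<x<1).
\]
By Lemma 3, at most $d$ points divide $[0,k]$ into sets $X$ and $X'$ with $\int_Xq=\int_{X'}q$. Let $D^r$ follow $B^r$ where $r-1+x\in X$, and follow $C^r$ elsewhere. Define $\widetilde D^r$ in the same way from $X'$. Then
\[
\sum_rg(D^r)=\sum_rg(C^r)+\int_Xq=\frac12\sum_r\big(g(B^r)+g(C^r)\big),
\]
and the same holds for the $\widetilde D^r$. So both new lists have the required mean.

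Away from the dividing points, $D^r$ and $\widetilde D^r$ agree locally with $B^r$ and $C^r$ in some order. Each dividing point accounts for at most two cuts. The two new lists therefore have at most $(2d-1)+2d$ cuts together, and one of them is short. This proves the claim.

Now take $2^b$ allocations without cuts, in which each agent owns the whole chore $\lfloor2^b/n\rfloor$ or $\lceil2^b/n\rceil$ times. As $b\to\infty$, the mean of this list tends to $\frac1n\sum_j\int_0^1f_j=0$. Applying the claim $b$ times gives a single allocation with at most $2d-1$ cuts, whose vector $g$ equals this mean. By compactness, some allocation with at most $2d-1$ cuts has $g(A)=0$. \qed

\subsection*{Piecewise Constant Disutilities}
\textbf{Proof of Theorem 4.} Apply Proposition 1 to the indicators of $\min\{m,s_F\}$ of the subintervals. Every $F$-allocation shares each of them among all $n$ agents, which takes at least $n-1$ cuts in its interior. This proves the lower bound.

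For the first upper bound, split each subinterval into $n$ equal parts. Assign them in the order $1,\dots,n$ in odd-numbered subintervals, and in the order $n,\dots,1$ in even-numbered ones. Then $g(A)=0$, and no breakpoint is a cut. So there are $(n-1)m$ cuts.

For the second, consider \eqref{eq:lp} with $\mathcal G=\mathcal J$. Both $e$ and $g$ depend only on the fractions $|A_j\cap I|/|I|$, so the value of the program is $\mathrm{OPT}_F$. The program has $m+d$ constraints besides nonnegativity. Hence a basic optimal solution has at most $m+d$ positive variables. Realize each of them by a single interval. This takes at most $m+d-1$ cuts. \qed

\subsection*{Piecewise Linear Disutilities}
\textbf{Proof of Theorem 5.} The upper bound is that of \cite{sanpui}. Sandwiches with equal weights give $g(A)=0$. They use $2(n-1)$ cuts in each subinterval and none at the breakpoints.

For the lower bound, apply Proposition 1 to $2m$ functions: for each $I\in\mathcal J$, the indicator of $I$ and its product with $x$. In any $F$-allocation, each $A_j\cap I$ then has length $|I|/n$, and its centre of mass is the midpoint of $I$. These sets are disjoint, so at most one of them is a single interval. Hence $I$ is divided into at least $2n-1$ maximal intervals with a single owner. This takes at least $2n-2$ cuts in its interior. \qed

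\section*{Optimal Allocation}
All entries of the matrices in $\mathcal T_i$ lie in $[-1,1]$, so $|f_j(x)_{i,T}|\le\sum_kv_{i,k}(x)$. Consequently, every coordinate of $f_j(I)$ and of $g(A)$ lies in $[-1,1]$.

\medskip
\noindent\textbf{Proof of Lemma 4.} Let $M$ be the matrix with rows $f_j(I)^\top$ for $j\in N$ and $I\in\mathcal G_0$. Let $\rho$ be the product of the denominators of its entries, and put $R=d!\,n^2\rho^d$. This integer can be computed in polynomial time.

An affine function on an interval is determined by its integrals over the two halves. Hence $M\lambda$ determines all the functions $\lambda\cdot f_j$, and so it determines $h_{\mathcal G}(\lambda)$.

Let $\mathcal G$ refine $\mathcal G_0$, and let $\lambda\ge0$ maximize $h_{\mathcal G}$. Refining a grid cannot increase $h$, so
\[
0\le h_{\mathcal G}(0)\le h_{\mathcal G}(\lambda)\le h_{\mathcal G_0}(\lambda)\le n+\sum_{I\in\mathcal G_0}\min_j\lambda\cdot f_j(I).
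\]
For each $I$, the numbers $\lambda\cdot f_j(I)$ sum to zero over $j$. So every minimum on the right is at most $0$, and therefore at least $-n$. Using the zero sums once more gives $\|M\lambda\|_\infty\le n^2$.

By Carath\'eodory's theorem for cones, $M\lambda=M\lambda^*$ for some $\lambda^*\ge0$ supported on $k\le d$ linearly independent columns. This $\lambda^*$ is also a maximizer. If $k=0$ we are done. Otherwise, these columns contain a nonsingular $k\times k$ submatrix, whose determinant has absolute value at least $\rho^{-k}$. Cramer's rule gives $\|\lambda^*\|_\infty\le k!\,n^2\rho^k\le R$. \qed

\medskip
\noindent\textbf{Proof of Theorem 6.} We use the central-cut ellipsoid method \cite[Theorem 3.2.1]{gls} in the following form. Let $R\ge1$ and $\nu>0$ be rational. Suppose that each rational query $y\in\R^d$ is answered by a nonzero rational vector $a(y)$. Then the method makes a sequence of queries after which the set
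\[
K=\{\lambda\in[0,R]^d:\ a(y)\cdot(\lambda-y)\ge0\text{ for every query }y\}
\]
has volume less than $\nu$. The number and encoding lengths of the queries are polynomial in $d$ and the encoding lengths of $R$ and $\nu$. The running time is polynomial in these quantities and the lengths of the answers.

In Algorithm 1, $\nu=(\epsilon/d)^d$, and $a(y)=g(A^y)$ for $y$ in the box. For $y$ outside the box, $a(y)$ is a signed unit vector whose inequality holds on the entire box.

\emph{Running time.} On each interval of $\mathcal J$, the allocation $A^y$ is read off from the lower envelope of $n$ rational lines. So it consists of at most $mn$ intervals with rational endpoints. Both $A^y$ and $g(A^y)$ are computed exactly in polynomial time. The final grid and the program \eqref{eq:lp} thus have polynomial size, and the sandwiches have rational cuts.

\emph{Fairness.} An allocation returned in Step 2 has $g=0$. For the allocation returned in Step 4, recall that $c_j$ and $f_j$ are affine on every $I\in\mathcal G$. Hence $g(A)=\sum_{I,j}x_{j,I}f_j(I)\le0$, and $e(A)$ equals the value of \eqref{eq:lp}.

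\emph{Efficiency.} Let $y\ge0$, and let $B$ be any measurable partition that satisfies $F$. Since $A^y$ minimizes pointwise,
\[
e(A^y)+y\cdot g(A^y)\le e(B)+y\cdot g(B)\le e(B).
\]
Taking the infimum over $B$ gives
\begin{equation}\label{eq:weak}
e(A^y)+y\cdot g(A^y)\le\mathrm{OPT}_F .
\end{equation}
In particular, an allocation returned in Step 2 is optimal.

Otherwise, let $\mathcal G$ be the final grid. By Lemma 4, $h_{\mathcal G}$ has a maximizer $\lambda^*\in[0,R]^d$. Choose a cube of side $\epsilon/d$ that lies in the box and contains $\lambda^*$. Its volume is $\nu$, so it contains a point $\lambda'\notin K$. Thus $g(A^y)\cdot(\lambda'-y)<0$ for some query $y$ in the box. As $\|g(A^y)\|_1\le d$, it follows that
\[
g(A^y)\cdot(\lambda^*-y)\le\epsilon .
\]
The allocation $A^y$ gives each interval of $\mathcal G$ to a single agent. Together with \eqref{eq:weak}, this yields
\[
e(A)=h_{\mathcal G}(\lambda^*)\le e(A^y)+\lambda^*\cdot g(A^y)\le\mathrm{OPT}_F+\epsilon .
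\]
This completes the proof. \qed

\section*{Discussion}
Externalities raise the worst-case number of cuts from linear to quadratic for swap envy-freeness, and to cubic for swap stability. In each case the order of growth is the number of inequalities in the definition. The two swap notions do not depend on normalization, and replacing a profile $p$ by $-p$ reverses their inequalities. Their cut bounds therefore also hold for cakes with externalities \cite{bpz}, when the whole cake is allocated.

The leading constants remain open for general disutilities. The first unknown value for swap stability is $\kappa_{\rm SS}(4)$, which lies between $23$ and $27$. By Theorem 2, any improvement of the upper bound must give up permutation stability. On the algorithmic side, Theorem 6 requires piecewise linear input, so it does not replace the approximation results of \cite{sanpui} for arbitrary Lipschitz functions.

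\end{document}
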